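# A short proof of the facet theorem for grid inequalities

Claude

*Autonomous unpublished manuscript*

In this paper we give a short proof of a theorem of Grötschel, Martin and Weismantel on the routing polyhedron with unit capacities. Suppose a graph contains an $h\times 2$ grid, $h\ge 3$, whose horizontal edges form a cut, and that two nets have to join diagonally opposite corners of this grid. The theorem states exactly when the polyhedron is full-dimensional and a given grid inequality defines a facet of it. We reduce this question to deciding which edges can be left unused by a routing that satisfies the inequality with equality. A parity argument shows that one explicit family of routings decides it, and the conditions of the theorem can be read off from that family. Two slips in the printed statement, concerning the last row of the grid and the ends of quasi paths, are corrected. The reduction also gives a brief proof of the same authors' facet theorem for critical cut inequalities on three nodes.

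**Key words:** Routing in VLSI-design, Steiner tree packing, edge-disjoint paths, facet, grid inequality.

## 1. Introduction

In the routing phase of VLSI-design, prescribed groups of contact points have to be wired together in limited space. When every track can carry only one wire, the feasibility question takes the following form.

**Problem 1.1. (Routing with unit capacities)**

*Instance:* A graph $G=(V,E)$ and a list $\mathcal N=\{T_1,\dots,T_N\}$ of subsets of $V$.

*Problem:* Find pairwise disjoint sets $S_1,\dots,S_N\subseteq E$ such that any two nodes of $T_k$ are joined by a path in $S_k$, for $k=1,\dots,N$.

The sets $T_k$ are the *nets*, and a solution $(S_1,\dots,S_N)$ is a *routing*. The sets $S_k$ may contain superfluous edges. Hence an unused edge can always be added to any one of them.

Problem 1.1 is $\mathcal{NP}$-complete already for channel routing ([9]). Grötschel, Martin and Weismantel studied the convex hull of its solutions and based a branch and cut algorithm on their results ([4], [6], [7]; see also [8]). The main theorem proved in [4], Theorem 2.6 there, characterizes the facet-defining *grid inequalities*. A journal version of that paper is [5]; our numbering and comparisons refer to [4]. The proof in [4] constructs routings in eighteen subcases to obtain sufficiency, and treats necessity by a separate case analysis. We know of no shorter published proof.

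We obtain both directions together. Several ingredients are due to [4]: comparing routings that differ in one edge, using the capacity inequalities for necessity, and observing that a minimal routing on the face contains a single quasi path. The routings that we use also occur there, case by case. Our Lemma 2.1 isolates the polyhedral part of this reasoning, in the spirit of known facet criteria for set covering ([1], [2]). The simplification comes from Lemma 3.2, which shows that one family of routings suffices for everything. It rests on counting edges in cuts modulo two, a standard device for edge-disjoint paths ([3]). No result of the cited papers is assumed.

Section 2 introduces the polyhedron and the facet criterion. Section 3 states and proves the theorem on grid inequalities and explains the two corrections. In Section 4 we apply the criterion to critical cut inequalities.

## 2. The routing polyhedron

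The incidence vector of a routing $(S_1,\dots,S_N)$ is the 0/1 vector $x\in\mathbb R^{\mathcal N\times E}$ with $x^k_e=1$ exactly when $e\in S_k$. The *routing polyhedron* $\mathrm{STP}(G,\mathcal N,\mathbb 1)$ is the convex hull of these vectors. For $D\subseteq E$ we write $x^k(D)=\sum_{e\in D}x^k_e$.

Given an inequality $a^Tx\ge1$, the *weight* of a routing with incidence vector $x$ is $a^Tx$. A routing of weight 1 is *tight*. An edge is *avoidable* if some tight routing does not use it.

**Lemma 2.1.**
*Let $E\neq\emptyset$, let $a$ be a 0/1 vector, and let $a^Tx\ge 1$ be valid for $\mathrm{STP}(G,\mathcal N,\mathbb 1)$. The polyhedron is full-dimensional and the inequality defines a facet of it if and only if*

(A) *every edge is avoidable, and*

(B) *whenever $a^k_e=1$, some tight routing has $e\in S_k$.*

**Proof.** Assume (A) and (B), and let $L$ be the linear span of the incidence vectors of the tight routings. If $a^k_e=0$, take a tight routing not using $e$ and add $e$ to $S_k$. The result is tight as well, so the unit vector of the coordinate $(k,e)$ lies in $L$. If $a^k_e=1$, the vector supplied by (B) is the unit vector of $(k,e)$ plus unit vectors of the kind just treated. Hence $L$ is the whole space, and there are $N|E|$ affinely independent tight vectors. Finally, choose $(k,e)$ with $a^k_e=1$ and add $e$ to $S_k$ in a tight routing not using $e$. This gives a routing of weight 2. So the polyhedron is full-dimensional and the face is a facet.

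If (A) or (B) fails, then all tight routings satisfy one of the valid inequalities $-\sum_k x^k_e\ge-1$ or $x_e^k\ge0$ with equality. Neither is a positive multiple of $a^Tx\ge1$. But a facet of a full-dimensional polyhedron determines its inequality up to a positive factor. □

## 3. Grid inequalities

Let $\hat G=(\hat V,F)$ be the complete grid graph on the nodes $(i,j)$, with rows $i=1,\dots,h$ numbered from top to bottom and columns $j=1,2$. The horizontal edge $\rho_i=[(i,1),(i,2)]$ is *rung $i$*. The vertical edge $[(i,j),(i+1,j)]$ is *rail $i$ of column $j$*. We write $\bar\jmath=3-j$.

Throughout this section $\hat G$ is a subgraph of $G$, the rungs form a cut in $G$, and $F_1,F_2\subseteq E\setminus F$.

A *detour* is a path in $E\setminus F$ between two distinct nodes of $\hat V$. The cut formed by the rungs separates the two columns, so the ends of a detour are $(r,l)$ and $(s,l)$ for some column $l$ and rows $r<s$. A *quasi path for net $k$* is a detour with exactly one edge outside $F_k$. We call $(k,l,r,s)$ its *type*.

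**Theorem 3.1. (Grötschel, Martin and Weismantel [4])**
*In this setting let $h\ge3$ and $\mathcal N=\{T_1,T_2\}$, where $T_1=\{(1,1),(h,2)\}$ and $T_2=\{(1,2),(h,1)\}$. The polyhedron $\mathrm{STP}(G,\mathcal N,\mathbb 1)$ is full-dimensional and the grid inequality*

$$x^1\big(E\setminus(F\cup F_1)\big)+x^2\big(E\setminus(F\cup F_2)\big)\ \ge\ 1 \tag{3.1}$$

*defines a facet of it if and only if the following four conditions hold.*

(i) *Every $i\in\{1,\dots,h\}$ satisfies* (a) *or* (b).

- (a) *Some quasi path has a type $(k,l,r,s)$ with $r\le i-|k-l|$ and $s\ge i+2-|k-l|$.*
- (b) *All of the following hold.*
  - (b1) *If $i<h$, some quasi path has a type $(k,1,r,s)$ with $r\le i<s$.*
  - (b2) *If $i<h$, some quasi path has a type $(k,2,r,s)$ with $r\le i<s$.*
  - (b3) *Some quasi path has a type $(k,l,r,s)$ such that $s-r\ge2$ if $r\in\{i-1,i\}$, $r\ne i$ if $k\ne l$, and $s\ne i$ if $k=l$.*

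(ii) *No edge of $E\setminus F$ is common to all quasi paths, those for both nets being taken together.*

(iii) *Neither $F_1$ nor $F_2$ contains a detour.*

(iv) *The pair $(F_1,F_2)$ is maximal, under componentwise inclusion, subject to* (i)–(iii).

Compared with the printed statement, we have added "if $i<h$" in (b1) and (b2), and we require the quasi paths in (ii) to end in $\hat V$. The proof in [4] treats the last rung separately and uses only such quasi paths. Remark 3.3 shows that the statement is false if either point is taken literally.

We first describe the family of routings. For $i\le i'$, let $J_j(i,i')$ be the set of rails of column $j$ between rows $i$ and $i'$. Given a net $k$ and a detour $Q$ with ends $(r,l)$, $(s,l)$, put

$$d=|k-l|,\qquad p=\begin{cases}s&\text{if } d=0,\\ r&\text{if } d=1,\end{cases}\qquad I=\{r,\dots,s\}\setminus\{p\}=\{r+d,\dots,s-1+d\}.$$

The set $I$ is not empty. For $q\in I$ define

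$$Z=J_k(1,r)\cup Q\cup\{\rho_p\}\cup J_{\bar k}(s,h),\qquad Y_q=J_{\bar k}(1,q)\cup\{\rho_q\}\cup J_k(q,h).$$

The set $Z$ connects $T_k$, changing column just before or just after the detour. The set $Y_q$ connects $T_{\bar k}$, changing column in row $q$. They are disjoint, because $r\le q\le s$ and $q\neq p$. So they form a routing $R(Q,k,q)$, whose weight in (3.1) is $|Q\setminus F_k|$.

**Lemma 3.2.**
*Assume* (iii). *Then every routing has weight at least 1. For every tight routing $(S_1,S_2)$ there are a net $k$ and a quasi path $Q\subseteq S_k$ for net $k$ such that each edge unused by $(S_1,S_2)$ is unused by $R(Q,k,q)$ for some $q\in I$.*

**Proof.** Let $(S_1,S_2)$ have weight at most 1, and choose paths $P_j\subseteq S_j$ from $(1,j)$ to $(h,\bar\jmath)$ for $j=1,2$. Cut them at their nodes in $\hat V$. The pieces are edges of $F$ and detours. By (iii) every detour contributes at least 1 to the weight, so at most one piece is a detour. If there is one, it is a quasi path $Q\subseteq P_k$ of some type $(k,l,r,s)$, and we regard it as a single edge.

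Let $1\le i<h$. The rows up to $i$ are joined to the remaining rows by at most three edges, namely two rails and possibly $Q$. Each of the two paths uses an odd number of these edges, so each uses exactly one. Thus *neither path ever moves upward*.

Consider a row $i$ with $i<r$ or $i>s$, or any row if there is no $Q$. The two paths enter this row in different columns and leave it in different columns, where the terminals count as points of entry and exit. If one of them changed column here, so would the other, and both would use $\rho_i$. So neither does.

Without $Q$, the path $P_1$ would therefore end at $(h,1)$, which is false. Hence $Q$ exists and the weight is 1. Moreover, each $P_j$ begins with $J_j(1,r)$ and ends with $J_{\bar\jmath}(s,h)$.

In between, $P_k$ descends from $(r,k)$ to $(s,\bar k)$ through $Q$, which forces $P_k=Z$. The path $P_{\bar k}$ lies in $F$ and uses at least one rung, and all its rungs have their index in $I$. Let $\rho_{q'}$ be the first and $\rho_{q''}$ the last of them. Then $P_{\bar k}$ contains $J_{\bar k}(1,q')$, $\rho_{q'}$ and $J_k(q'',h)$, and so it contains $Y_{q'}\cap Y_{q''}$. An edge outside $P_1\cup P_2$ is therefore unused by $R(Q,k,q')$ or by $R(Q,k,q'')$. □

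**Proof of Theorem 3.1.** We match the four conditions with the requirements of Lemma 2.1.

(1) *Inequality (3.1) is valid if and only if* (iii) *holds.*

A detour $Q\subseteq F_k$ gives a routing $R(Q,k,q)$ of weight 0. The converse is part of Lemma 3.2.

Both sides of the theorem thus imply (iii), which we assume from now on. By Lemma 3.2, an edge is avoidable exactly when it is unused by some $R(Q,k,q)$ with $Q$ a quasi path for net $k$. In this case we say that $Q$ *frees* the edge.

(2) *All edges of $F$ are avoidable if and only if* (i) *holds.*

Let $Q$ have type $(k,l,r,s)$. The edges of $F$ unused by $R(Q,k,q)$ are the rails $r,\dots,q-1$ of column $k$, the rails $q,\dots,s-1$ of column $\bar k$, and the rungs other than $\rho_p$ and $\rho_q$. Let $q$ range over $I=\{r+d,\dots,s-1+d\}$, and recall that $l=k$ if $d=0$ and $l=\bar k$ if $d=1$. We obtain the following table.

| $Q$ frees | if and only if |
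|---|---|
| rail $i$ of column $l$ | $r+d\le i\le s-2+d$ |
| rail $i$ of column $\bar l$ | $r\le i<s$ |
| rung $i$ | $i\ne p$ and $I\ne\{i\}$ |

The first line is the requirement in (a). The second is the requirement in (b1) and (b2). The third is the requirement in (b3), since for $i\ne p$ we have $I=\{i\}$ exactly when $s-r=1$ and $r\in\{i-1,i\}$. The first line implies the other two, as it gives $r\le i<s$, $s-r\geq 2$ and $i\neq p$.

So if (a) holds for $i$, then rung $i$ and both rails $i$ are avoidable. If (a) fails, a rail $i$ can be freed only through the second line, and these edges are all avoidable exactly when (b) holds. For $i=h$ there are no rails, and only the rung is concerned.

(3) *All edges of $E\setminus F$ are avoidable if and only if* (ii) *holds.*

Outside $F$, the routing $R(Q,k,q)$ uses precisely the edges of $Q$.

(4) *Given* (i)–(iii), *condition* (B) *is equivalent to* (iv).

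Let $e\notin F\cup F_k$. By Lemma 3.2 and the routings $R(Q,k,q)$, some tight routing has $e\in S_k$ exactly when $e$ lies on a quasi path for net $k$. This happens exactly when $F_k\cup\{e\}$ contains a detour. Hence (B) says that $(F_1,F_2)$ is maximal subject to (iii) alone.

Now enlarge $F_1$ and $F_2$ without violating (iii). Every quasi path for net $k$ remains one, because its only edge outside $F_k$ cannot be added. So (i) and (ii) persist, and maximality subject to (iii) is the same as (iv).

By (2) and (3), condition (A) amounts to (i) and (ii). The theorem now follows from (1), (4) and Lemma 2.1. □

The next two remarks concern only the wording of the theorem.

**Remark 3.3. (The two corrections)**
Take $h=3$. Quasi paths of types $(1,1,1,3)$ and $(2,1,1,3)$ together ensure (i): the first gives (a) for $i=1$, and the second gives (a) for $i=2$ and (b3) for $i=3$.

Without "if $i<h$", condition (i) refers to a row $h+1$ when $i=h$, and so can never hold. Yet facets do occur. Add the edges $[(1,1),(3,1)]$ and $[(1,2),(3,2)]$ to the grid and let $F_1=F_2=\emptyset$. Then all conditions of Theorem 3.1 are satisfied.

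For the second point, add instead a node $z$ and the edges $e=[(1,1),z]$ and $f=[z,(3,1)]$, and let $F_1=\{e\}$ and $F_2=\{f\}$. Then (i) and (iii) hold, and neither set can be enlarged. If quasi paths with arbitrary ends were admitted in (ii), then $\{f\}$ and $\{e\}$ would be two disjoint ones, and (ii) would hold too. But the grid alone contains no routing, so every routing uses $e$ and $f$. The polyhedron is therefore not full-dimensional.

**Remark 3.4.**
One could also repair (i) by imposing it only for $i<h$. This gives the same theorem, because the condition for $i=h$ then follows from the others.

Indeed, as in (4), condition (iv) still means maximality subject to (iii). The condition for $i=1$ provides a detour with an end $(1,l)$. Put $k=\bar l$, and let $X$ be the component of $(1,l)$ in $(V,F_k)$. By (iii), $X$ contains no other node of $\hat V$, so the detour has an edge leaving $X$. By maximality this edge lies on a quasi path for net $k$. One end of that path is in $X$ and hence equals $(1,l)$. Its type $(\bar l,l,1,s)$ satisfies (b3) for $i=h$, since $h\ge3$.

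## 4. Critical cut inequalities

Lemma 2.1 also disposes of the other facet theorem proved in [4], Theorem 2.7 there. The validity argument and the routings below are those of [4]. Parallel edges are allowed. We write $E_{ij}$ for the set of edges between nodes $i$ and $j$, and $N_i$ for the set of indices of the nets containing $i$.

**Theorem 4.1. (Grötschel, Martin and Weismantel [4])**
*Let $V=\{u,v,w\}$, let every net have two nodes, and let $T_1=\{u,v\}$ and $N_w=\{2,\dots,N\}$. Suppose that*

$$|E_{uv}|\ge2,\qquad |E_{uw}|\ge|N_u|-1,\qquad |E_{vw}|\ge|N_v|-1,\qquad |E_{uw}|+|E_{vw}|=N .$$

*Then $x^1(E_{uv})\ge1$ defines a facet of $\mathrm{STP}(G,\mathcal N,\mathbb 1)$.*

**Proof.** If $S_1$ avoids $E_{uv}$, it takes at least two of the $N$ edges at $w$ and leaves too few for the other $N-1$ nets. So the inequality is valid.

Since $|N_u|+|N_v|=N+1$, we may assume by symmetry that $|E_{uw}|=|N_u|$ and $|E_{vw}|=|N_v|-1$. Give each net a single edge joining its two nodes. This routing is tight, and it leaves an edge of $E_{uv}$ and an edge of $E_{uw}$ unused. Permuting parallel edges yields (B), and also (A) for all edges of $E_{uv}\cup E_{uw}$. An edge of $E_{vw}$ is avoided by moving its net onto the two unused edges. Now apply Lemma 2.1. □

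## References

[1] E. Balas, S.M. Ng, "On the set covering polytope: I. All the facets with coefficients in {0, 1, 2}," *Mathematical Programming* 43 (1989) 57–69.

[2] G. Cornuéjols, A. Sassano, "On the 0, 1 facets of the set covering polytope," *Mathematical Programming* 43 (1989) 45–55.

[3] A. Frank, "Packing paths, circuits, and cuts – a survey," in: B. Korte, L. Lovász, H.J. Prömel, A. Schrijver, eds., *Paths, Flows, and VLSI-Layout* (Springer-Verlag, Berlin, 1990) pp. 47–100.

[4] M. Grötschel, A. Martin, R. Weismantel, "Routing in grid graphs by cutting planes," in: G. Rinaldi, L. Wolsey, eds., *Proceedings of the Third IPCO Conference* (1993) pp. 447–461.

[5] M. Grötschel, A. Martin, R. Weismantel, "Routing in grid graphs by cutting planes," *ZOR – Mathematical Methods of Operations Research* 41 (1995) 255–275.

[6] M. Grötschel, A. Martin, R. Weismantel, "Packing Steiner trees: polyhedral investigations," *Mathematical Programming* 72 (1996) 101–123.

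[7] M. Grötschel, A. Martin, R. Weismantel, "Packing Steiner trees: further facets," *European Journal of Combinatorics* 17 (1996) 39–52.

[8] A. Martin, "Packen von Steinerbäumen: Polyedrische Studien und Anwendung," PhD Thesis (Technische Universität Berlin, 1992).

[9] M. Sarrafzadeh, "Channel-routing problem in the knock-knee mode is $\mathcal{NP}$-complete," *IEEE Transactions on Computer-Aided Design* CAD-6 (1987) 503–506.
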